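# On deciding the mind change complexity of classification of languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain (2001) showed that a link between learning with few mind changes and classification, valid for informants, breaks down for texts. We determine what can be decided about classification when the classes are given by finite tree automata. Classifiability from texts is decidable. Classifiability with ordinal mind change bound $\alpha$ is decidable if and only if $\alpha<\omega$ or $\alpha\ge\omega^\omega$. Whether some finite bound suffices is undecidable, even for two classes of finite languages given by deterministic automata. For such inputs the same question is decidable for informants, and it is decidable for learning. As a consequence, separability of regular tree languages by a Boolean combination of open sets is undecidable, although the corresponding membership problem is known to be decidable.

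## 1 Introduction

In the model of Gold (1967), a machine watches an endless listing of a language $L$ and keeps revising a conjecture about it. The listing is a *text* if it shows only the members of $L$, and an *informant* if it also shows the non-members. A learner must settle on a grammar for $L$. A classifier, in the sense of Wiehagen and Smith (1995), is promised that $L$ lies in one of the disjoint classes $\mathcal L_1,\dots,\mathcal L_k$, and must settle on the right one. The cost of either task is measured in mind changes, which may be bounded by a number or by an ordinal (Freivalds and Smith (1993)).

Smith, Wiehagen and Zeugmann (1997) derived classifiers from learners that make boundedly many mind changes on informants. Jain (2001) proved that their theorem fails for texts, by means of a necessary condition for classifiability. He concluded that texts complicate the relation between the two tasks even when mind changes are bounded.

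This leaves the underlying questions. Given some classes, can one tell whether they are classifiable from texts, and with how many mind changes? For classes given by arbitrary programs, such questions are undecidable for trivial reasons. We therefore consider *regular* classes, those definable in monadic second-order logic over the tree of words. Examples are the finite languages, the prefix-closed languages, the prefix codes, and Jain's counterexample $\{\Sigma^*\}$. For regular classes we obtain a complete answer, both for texts and for informants (Corollary 14).

| Requirement on the classifier | Existence of a classifier |
|---|---|
| convergence only | decidable |
| a given bound $\alpha<\omega$ | decidable |
| some finite bound | undecidable |
| a fixed bound $\alpha$ with $\omega\le\alpha<\omega^\omega$ | undecidable |
| a fixed bound $\alpha\ge\omega^\omega$ | decidable |

For texts, the third line holds already for two classes of finite languages given by deterministic automata. No computable function of the automata bounds the optimal number of mind changes when that number is finite. For the same inputs, the question becomes decidable if texts are replaced by informants, or classification by learning (Theorem 15). This gives Jain's conclusion an exact form.

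The results also bear on automata theory. Bojańczyk and Place (2012) showed how to decide whether a regular tree language is a Boolean combination of open sets. Cavallari, Michalewski and Skrzypczak (2017) did the same for $G_\delta$ sets; see also Bojańczyk, Cavallari, Place and Skrzypczak (2019). In our terms these papers concern informants and a class against its complement. We prove that *separation* by Boolean combinations of open sets is undecidable. Wadge reducibility is decidable for deterministic automata (Murlak (2008)), and we show that in general it is undecidable already for the union of an $F_\sigma$ set and a $G_\delta$ set. For other kinds of separators, see the undecidability results of Kopczyński (2016) and Bojańczyk (2017), and the algorithms of Clemente and Skrzypczak (2021).

The main new idea is that a finite tree carrying $n$ pairwise disjoint definable sets can certify that a protocol with $n$ participants terminates. Each of these sets then forces two mind changes. Branching matters here, since the corresponding packing problem on words is a sequential flow problem and is decidable (Blumensath, Colcombet and Parys (2016), Gimbert, Mascle and Totzke (2025)).

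Several ingredients are borrowed:

- The protocol adapts the restarting simulation of counter machines of Esparza, Finkel and Mayr (1999).
- The rank is a version of the accumulation order used by Luo and Schulte (2006).
- The ordinal operations follow Duparc and Murlak (2007). The value $\omega^\omega$ was suggested, for complementary classes, by Bojańczyk et al. (2019).
- The game in Theorem 12 adapts that of Cavallari et al. (2017) to texts and to classes that need not be complementary.

## 2 Notations and classification criteria

A *language* is any subset of $\Sigma^*$, where $\Sigma$ is a finite alphabet. Coding letters by blocks of equal length reduces everything below to $\Sigma=\{0,1\}$. We write $\varepsilon$ for the empty word, $\Sigma^{<n}$ for the words shorter than $n$, and $L_v=\{w\mid vw\in L\}$.

A *text* for $L$ is an infinite sequence over $\Sigma^*\cup\{\#\}$ in which exactly the words of $L$ occur. An *informant* for $L$ similarly lists the pairs $(w,1)$ with $w\in L$ and $(w,0)$ with $w\notin L$. For a finite part $\sigma$ of a text, $\mathrm{content}(\sigma)$ is the set of words in $\sigma$. A class is in $\mathbf{TxtEx}_m$ if some machine converges to a grammar for each member, on each of its texts, with at most $m$ mind changes.

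**Definition 1 (Wiehagen and Smith (1995))** A *problem* is a tuple $(\mathcal L_1,\dots,\mathcal L_k)$ of pairwise disjoint classes of languages. A *classifier* is a computable map from finite sequences to $\{1,\dots,k,?\}$ that never returns to $?$ after making a conjecture. The problem is in $\mathbf{TxtCL}$ if some classifier converges to $i$ on every text for every member of $\mathcal L_i$, for each $i$.

**Definition 2 (Freivalds and Smith (1993))** A classifier has *bound* $\alpha$ if it also computes an ordinal counter that starts at $\alpha$, never increases, and decreases whenever one conjecture is replaced by another. This defines $\mathbf{TxtCL}_\alpha$. We put $\mathbf{TxtCL}_{<\omega}=\bigcup_{m<\omega}\mathbf{TxtCL}_m$. The criteria $\mathbf{InfCL}$, $\mathbf{InfCL}_\alpha$ and $\mathbf{InfCL}_{<\omega}$ are defined in the same way from informants.

Bounds are ordinals below $\varepsilon_0$, written in Cantor normal form. All our lower bounds also hold for noncomputable classifiers and counters. The *natural sum* $\alpha\oplus\beta$ adds the coefficients of the normal forms. It is the least ordinal above all $\alpha'\oplus\beta$ with $\alpha'<\alpha$ and all $\alpha\oplus\beta'$ with $\beta'<\beta$.

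A classifier for a problem yields one for each pair of its classes. Conversely, given classifiers for all pairs, conjecture $i$ whenever $i$ wins all its comparisons, and otherwise keep the previous output. If they have counters, the natural sum of these serves as a counter.

**Definition 3** An *automaton* has finitely many states, each with a numerical priority, an initial state, and transitions $(q,b,(q_a)_{a\in\Sigma})$ with $b\in\{0,1\}$. Every pair $(q,b)$ has at least one transition, and exactly one if the automaton is *deterministic*.

A *run* on $L$ from $q$ is a map $\rho$ from $\Sigma^*$ to states such that $\rho(\varepsilon)=q$ and each $(\rho(v),[v\in L],(\rho(va))_a)$ is a transition. It is *accepting* if on every infinite path the largest priority seen infinitely often is even. A class is *regular* if it consists of the languages with an accepting run from the initial state of some automaton.

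When an automaton for $\mathcal A$ is fixed, $\mathcal A_q$ is the class accepted from $q$. A *partial run* on $S\subseteq\Sigma^{<n}$ assigns states to the words of length at most $n$ and obeys the transitions on $\Sigma^{<n}$.

We use two classical results; see Thomas (1997).

- The regular classes are effectively the classes definable in monadic second-order logic (MSO) over $\Sigma^*$ with the maps $v\mapsto va$, and this logic is decidable (Rabin (1969)).
- In a game on a finite graph with an $\omega$-regular winning condition, one player has a finite-memory winning strategy, and one can decide which (Büchi and Landweber (1969)).

The set of all languages carries the product topology. A class $\mathcal K$ has *finite character* if a language belongs to $\mathcal K$ exactly when all its finite subsets do. If $\mathcal Y$ is compact, then the class ${\downarrow}\mathcal Y$ of subsets of members of $\mathcal Y$ has finite character.

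## 3 Results

We begin with a rank that measures mind changes. Fix a problem, and call two languages *rivals* if they lie in different classes. For $L$ in one of the classes, define by recursion on $\alpha$:

$r(L)\le\alpha$ iff $L$ has a finite subset $D$ such that every rival $L'\supseteq D$ of $L$ has $r(L')<\alpha$.

If all languages in the classes are finite, one may take $D=L$. Then
$$r(L)=\sup\{r(L')+1\mid L'\supset L\text{ is a rival of }L\},\tag{1}$$
and $r$ does not increase along inclusions.

**Lemma 4**

(a) If a problem is in $\mathbf{TxtCL}_\alpha$, then all ranks are at most $\alpha$.

(b) For regular classes and finite $\alpha$, the converse holds and the condition is decidable.

(c) The converse also holds for regular classes of finite languages on which $r$ is computable.

PROOF. (a) We show by induction on $c$ that if the classifier has conjecture $i$ and counter $c$ on $\sigma$, then every $L\supseteq\mathrm{content}(\sigma)$ in another class has $r(L)<c$. Extend $\sigma$ within $L$ to a sequence $\tau$ on which the conjecture is correct for $L$. The counter is then some $c'<c$. By induction, all rivals of $L$ containing $\mathrm{content}(\tau)$ have rank below $c'$. Hence $r(L)\le c'$.

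Now take any $L$ in the classes, and apply this statement to a sequence from $L$ on which the conjecture is correct. It gives $r(L)\le\alpha$.

(b) For each finite $c$, the definition of $r(L)\le c$ unfolds into an MSO formula. This gives decidability. Say that a finite set $D$ *supports* $(i,c)$ if every language that contains $D$ and lies in a class other than $\mathcal L_i$ has rank below $c$. This too is decidable.

The classifier waits until its data support some $(i,c)$ with $c\le\alpha$, and adopts this pair as conjecture and counter. Afterwards it adopts a supported pair with a smaller counter whenever there is one. On a text for $L\in\mathcal L_j$, the pair $(j,r(L))$ is eventually supported, so there is a final pair $(i,c)$. If $i\ne j$, then $r(L)<c$ and the pair would not be final.

(c) Whenever $\mathrm{content}(\sigma)$ lies in one of the classes, output that class, with counter $r(\mathrm{content}(\sigma))$. Otherwise change nothing. By (1) this is correct. ∎

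A *counter machine* has two counters, initially zero, and starts at instruction 1. An instruction increments a counter, or tests a counter and decrements it if it is positive, or halts. Halting is undecidable (Minsky (1967)).

**Theorem 5** From a counter machine $P$ one can compute deterministic automata for disjoint classes $\mathcal A^P,\mathcal B^P$ of finite languages, with $\emptyset\in\mathcal B^P$, such that:

(a) every nonempty member of $\mathcal A^P\cup\mathcal B^P$ properly contains $\{\varepsilon\}$ and has only finitely many supersets in $\mathcal A^P\cup\mathcal B^P$;

(b) $r(\emptyset)$ is finite if $P$ halts, and equals $\omega$ otherwise.

Consequently, $(\mathcal A^P,\mathcal B^P)\in\mathbf{TxtCL}_{<\omega}$ iff $P$ halts.

PROOF. We first simulate $P$ with $n\ge1$ tokens. The *state* of a token consists of an instruction and one of the places fresh, $c_1$, $c_2$, used, lost. Every token starts in $s_0=(1,\text{fresh})$.

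Each instruction gives rise to one *action*, or to two if it is a test. An action is sent by a single token, which must hold that instruction and be in the source place shown below.

| Action | Move of the sender | Moves of the other tokens |
|---|---|---|
| increment counter $i$ | fresh $\to c_i$ | none |
| test counter $i$, positive branch | $c_i\to$ used | none |
| test counter $i$, zero branch | fresh $\to$ used | all in $c_i$ become lost |
| halt | fresh $\to$ fresh | all that are not lost become fresh |

After an action, all tokens adopt the next instruction prescribed by $P$. After halt, they adopt instruction 1. An *execution* is a sequence of such steps from the initial configuration.

**Claim 6** $P$ halts iff, for some $n$, there is an infinite execution with $n$ tokens.

PROOF. If $P$ halts, then enough tokens can simulate its computation without any loss. The halt action restores the initial configuration, so this can be repeated forever.

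Conversely, consider an infinite execution. Lost tokens stay lost, so from some point on no token becomes lost. After that point, every action other than halt moves only its sender, and moves it forward: from fresh to a counter or to used, or from a counter to used. Hence halt occurs infinitely often.

Take two consecutive halt actions after that point. After the first, the places $c_1,c_2$ are empty and the instruction is 1. Until the second, a zero branch is taken only when the tested place is empty, since no token becomes lost. The numbers of tokens in $c_1,c_2$ therefore follow the true computation of $P$, and this computation reaches halt. □

A *plan* is a finite full binary tree whose inner nodes are labelled by actions. Let $E(s)$ be the set of actions that a token in state $s$ can send. Given a set $X$ of inner nodes, we assign a value $(s,F)$ to each node, where $s$ is a token state and $F$ is a set of actions. The root has value $(s_0,E(s_0))$. Suppose that an inner node $v$ with label $a$ has value $(s,F)$.

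- Its left child has value $(s',E(s'))$. If $v\in X$, then $s'$ is the state of the sender after $a$. Otherwise $s'$ is the state to which $a$ takes a non-sender in state $s$.
- Its right child has value $(s,F-\{a\})$ if $v\in X$, and $(s,F)$ otherwise.

Call $X$ *valid* if $F=\emptyset$ at every leaf. Since $E(s_0)\ne\emptyset$, valid sets are nonempty.

**Claim 7** Some plan has $n$ pairwise disjoint valid sets iff every execution with $n$ tokens is finite.

PROOF. Let $X_1,\dots,X_n$ be disjoint valid sets. Say that a node *represents* the configuration $(t_1,\dots,t_n)$ of token states if its value for $X_i$ is $(t_i,E(t_i))$ for each $i$. The root represents the initial configuration.

Suppose that $v$ represents a configuration in which token $i$ can send $a$. Follow right children from $v$ down to a leaf. Token states do not change along this path. Since $X_i$ is valid, the path contains a node $u\in X_i$ labelled $a$. By disjointness, $u$ lies in no other $X_j$. Thus the left child of $u$ represents the configuration reached when $i$ sends $a$. So every execution can be followed down the plan, and is finite.

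Conversely, suppose that all executions are finite. Define a plan $T(C)$ for each reachable configuration $C$ by well-founded recursion. Its rightmost path has one inner node for each pair $(i,a)$ such that token $i$ can send $a$ in $C$, and then ends in a leaf. The node for $(i,a)$ has label $a$ and left subtree $T(C')$, where $C'$ is the resulting configuration.

In the plan for the initial configuration, let $X_i$ consist of the nodes created for pairs $(i,a)$. These sets are disjoint. By induction from the root, the root of each copy of $T(C)$ represents $C$. Along its rightmost path, every action that token $i$ can send is removed from $F$. Hence each $X_i$ is valid. □

A *grading* of a plan gives each inner node a grade 0, 1 or 2, and each leaf the grade 0. We code a graded plan by a finite language over $\{0,1\}$. The *record* of a node is a bit string of fixed length $\ell$ with three parts:

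- the bit 1;
- a block with exactly one 1, whose position gives the node's action or says that it is a leaf;
- the bits 00, 10 or 11, for grade 0, 1 or 2.

The root has address $\varepsilon$. The children of a node with address $u$ have addresses $u0^\ell0$ and $u0^\ell1$. The code consists of the words $u0^i$, with $0\le i<\ell$, such that bit $i$ of the record at address $u$ is 1.

If one code is contained in another, then their labels agree, by induction from the root. So inclusion holds exactly when the plans are equal and no grade decreases.

Let $\mathcal A^P$ consist of the codes in which the nodes of grade 1 form a valid set. Let $\mathcal B^P$ consist of $\emptyset$ and the codes without nodes of grade 1. These classes are disjoint, and (a) holds.

Both classes have deterministic automata. The automaton reads a record before reaching the branching point $u0^\ell$, so it can compute the values of the two children. To all unused subtrees it sends a state that accepts only the empty language. The priorities require every path to reach that state, which makes the plan finite by König's lemma. The language $\emptyset$ is recognized by its first bit.

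Call a chain of languages *alternating* if consecutive members are rivals. Disjoint valid sets $X_1,\dots,X_n$ give an alternating chain of $2n+1$ codes. Start with all grades 0, raise $X_1$ to grade 1 and then to grade 2, do the same for $X_2$, and so on.

Conversely, in an alternating chain a member of $\mathcal B^P$ lies between any two members of $\mathcal A^P$. A node of grade 1 in the earlier of the two therefore has grade 2 in the later. So a chain with $n$ members of $\mathcal A^P$ gives $n$ disjoint valid sets in one plan.

By Claims 6 and 7, alternating chains have bounded length iff $P$ halts. By (a), nonempty members have finite rank. Now (b) follows from (1), and the last assertion follows from Lemma 4. ∎

Together with Lemma 4(b), this shows that no computable function of the automata bounds the optimal number of mind changes in those cases where it is finite. We next lift the construction to infinite bounds.

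**Theorem 8** For each $\alpha$ with $\omega\le\alpha<\omega^\omega$, it is undecidable whether two regular classes of finite languages form a problem in $\mathbf{TxtCL}_\alpha$.

PROOF. Call $\Pi=(\mathcal A,\mathcal B)$ *pointed* if its classes are regular classes of finite languages and $\emptyset\in\mathcal B$. Put $r(\Pi)=r(\emptyset)$, which is the largest rank in $\Pi$. We use two effective operations on pointed problems.

- The languages of $\Pi\oplus\Pi'$ are the sets $0L\cup1L'$, with $L$ from $\Pi$ and $L'$ from $\Pi'$.
- The languages of $\Pi^+$ are $\emptyset$ and the sets $\{0^n\}\cup\bigcup_{i<n}0^i1L^{(i)}$, with $n\ge1$ and all $L^{(i)}$ from $\Pi$.

In both cases a language belongs to the first class iff an odd number of its components do, and to the second class otherwise. These conditions are MSO-definable.

Inclusion is componentwise, and nonempty comparable languages of $\Pi^+$ have the same $n$. The rank of a language with components is the natural sum of their ranks, by induction on that sum. Indeed, a rival superset changes the class of some component, so it lowers one rank and raises none. This gives the upper bound. Replacing a single component by a rival superset gives a rival superset, and the description of $\oplus$ in Section 2 yields the lower bound.

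Thus $r(\Pi\oplus\Pi')=r(\Pi)\oplus r(\Pi')$. It also follows that
$$r(\Pi)=\omega^j\ \Rightarrow\ r(\Pi^+)=\omega^{j+1},\qquad r(\Pi)<\omega^j\ \Rightarrow\ r(\Pi^+)\le\omega^j,$$
where $j\ge0$ in the first implication and $j\ge1$ in the second. For the first, note that $\{0^n\}$ has rank $\omega^j\cdot n$ and that all nonempty languages have rank below $\omega^{j+1}$.

Both operations preserve computability of $r$. Starting from the problem $(\{\{\varepsilon\}\},\{\emptyset\})$ of rank 1, they produce a pointed problem of every rank $\gamma$ with $0<\gamma<\omega^\omega$.

Write $\alpha=\beta+\omega^j+n$, where $j\ge1$, $n$ is finite, and all exponents in $\beta$ are at least $j$. Fix such a problem $\Gamma$ of rank $\beta+n+1$. Let $\Pi$ result from $(\mathcal A^P,\mathcal B^P)$ by $j-1$ applications of the operation $^+$.

If $P$ does not halt, then $r(\Pi)=\omega^j$, so $r(\Gamma\oplus\Pi)=\alpha+1$. If $P$ halts, then $r(\Pi)<\omega^j$, so $r(\Gamma\oplus\Pi)<\alpha$. In the latter case the rank function is computable, because the ranks in $(\mathcal A^P,\mathcal B^P)$ are finite and can be found as in Lemma 4(b). By Lemma 4(a) and (c), $\Gamma\oplus\Pi\in\mathbf{TxtCL}_\alpha$ iff $P$ halts. ∎

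From $\omega^\omega$ on, decidability returns.

**Theorem 9** Let $\mathcal A,\mathcal B$ be disjoint classes given by automata, and let $N$ be the product of their numbers of states. Either $(\mathcal A,\mathcal B)\in\mathbf{TxtCL}_{\omega^N}$, or no ordinal bound suffices. One can decide which case holds.

PROOF. Let $G$ be a set of pairs of states. Let $\mathcal Y_G(p,q)$ be the class of languages on which the two automata have runs $\rho,\kappa$ from $p,q$, not necessarily accepting, with $(\rho(v),\kappa(v))\in G$ for all $v$. This class is regular and compact.

Let $G_0$ contain all pairs, and put
$$G_{t+1}=\{(p,q)\mid {\downarrow}\mathcal Y_{G_t}(p,q)\text{ meets both }\mathcal A_p\text{ and }\mathcal B_q\}.$$
These sets are computable. The condition at the root gives $G_{t+1}\subseteq G_t$, so $G_{N+1}=G_N$. The following two claims prove the theorem.

**Claim 10** If $(p,q)\notin G_t$, then $(\mathcal A_p,\mathcal B_q)$ has a classifier with bound $\omega^t$ that never outputs $?$.

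PROOF. The case $t=0$ is vacuous. Let $(p,q)\notin G_{t+1}$, and put $\mathcal K={\downarrow}\mathcal Y_{G_t}(p,q)$. This class misses one of $\mathcal A_p,\mathcal B_q$. Conjecture the other for as long as the set of words seen lies in $\mathcal K$. If it always does, the conjecture is correct, because $\mathcal K$ has finite character.

Otherwise we see a finite set $D\notin\mathcal K$. By König's lemma there is an $n$, with $D\subseteq\Sigma^{<n}$, that has the following property. Whenever $D\subseteq S\subseteq\Sigma^{<n}$, any two partial runs on $S$ from $p$ and $q$ have a pair of states outside $G_t$ at some node. Find such an $n$ by search.

Let $L$ be the input language. For each $v$ of length at most $n$ and each $(p',q')\notin G_t$, run the inductively given classifier for $(\mathcal A_{p'},\mathcal B_{q'})$ on the induced text for $L_v$. Call this copy $\mathbf M_{v,p',q'}$. Let $S$ be the set of words shorter than $n$ seen so far. Conjecture the first class if the following holds, and the second class otherwise:

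> There is a partial run $\rho$ on $S$ from $p$ such that, for every partial run $\kappa$ on $S$ from $q$, some copy $\mathbf M_{v,\rho(v),\kappa(v)}$ exists and conjectures its first class.

Eventually $S=L\cap\Sigma^{<n}$ and all copies have converged. If $L\in\mathcal A_p$, take $\rho$ from an accepting run. For each $\kappa$, a copy exists by the choice of $n$, and it conjectures its first class. If $L\in\mathcal B_q$, take $\kappa$ from an accepting run. Then, for every $\rho$, all the relevant copies conjecture their second class. So the final conjecture is correct.

In this phase the conjecture changes only when $S$ grows or a copy changes its mind. As counter, use the natural sum of $\mathrm{card}(\Sigma^{<n}-S)$ and the counters of the copies. It is below $\omega^{t+1}$. □

**Claim 11** If the pair of initial states lies in $G_N$, then every classifier for $(\mathcal A,\mathcal B)$ makes infinitely many mind changes on some text.

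PROOF. We maintain a sequence $\sigma$, a set $S$ with $\mathrm{content}(\sigma)\subseteq S\subseteq\Sigma^{<n}$, and partial runs $\rho,\kappa$ on $S$ from the initial states, all of whose pairs lie in $G_N$. Initially $n=0$.

For each $v$ of length $n$, use $G_{N+1}=G_N$ to choose $x^v\subseteq y^v$ with $x^v\in\mathcal A_{\rho(v)}$ and $y^v\in\mathcal Y_{G_N}(\rho(v),\kappa(v))$. Then $S\cup\bigcup_v vx^v$ lies in $\mathcal A$. Extend $\sigma$ within this language until the classifier conjectures $\mathcal A$.

Take $n'>n$ exceeding the lengths of all words seen. Replace $S$ by $(S\cup\bigcup_v vy^v)\cap\Sigma^{<n'}$, and extend the partial runs by the runs on the $y^v$. This restores the invariant. Now do the same for $\mathcal B$, and alternate forever. □ ∎

We turn to classification without any bound. A *cell* is a class $\{L\in\mathcal K\mid S\subseteq L\}$, where $S$ is finite and $\mathcal K$ is a regular class of finite character. Lemma 5 of Jain (2001) says that each $L$ in a classifiable problem has a finite subset $S$ such that no rival lies between $S$ and $L$. Condition (b) below strengthens this necessary condition to an exact one.

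**Theorem 12** For a problem with regular classes, the following are equivalent and decidable.

(a) The problem is in $\mathbf{TxtCL}$.

(b) Every language in the classes lies in a cell that contains none of its rivals.

PROOF. Assume (b). By Rabin's theorem we can list all cells that meet exactly one class, together with that class. On input $\sigma$, look among the first $|\sigma|$ of them for the first that contains $\mathrm{content}(\sigma)$, and output its class. If there is none, keep the previous output. For each cell, the answer to the membership test converges to the answer for the input language. Hence (a) holds.

For each ordered pair $(\mathcal A,\mathcal B)$ of classes of the problem with distinct indices, consider a game between Builder and Spoiler. A position is a triple $(p,q,s)$, where $p$ is a state for $\mathcal A$ and $q,s$ are states for $\mathcal B$. All three start as initial states. A round has three steps.

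1. Spoiler may *restart*, which sets $s:=q$.
2. Builder chooses bits $x\le y$, transitions from $p$ and from $q$ on $y$, and a transition from $s$ on $x$.
3. Spoiler chooses a letter, and the three states move to their successors for that letter.

If there are infinitely many restarts, Builder wins iff the sequence of states $p$ satisfies the parity condition. Otherwise Builder wins iff the sequence of states $s$ does.

The winner is computable. We show that a win for Builder in one game refutes (a), and that wins for Spoiler in all games give (b).

*Suppose Builder has a winning strategy.* Let $Z$ be a set of round numbers containing 0. Let Spoiler restart exactly in the rounds of $Z$, and let his letters range over all words. Builder's bits then describe languages $x^Z\subseteq y^Z$. Their restrictions to $\Sigma^{<n}$ depend only on the elements of $Z$ below $n$.

If $Z$ is infinite, the states $p$ form an accepting run, so $y^Z\in\mathcal A$. If $Z$ has largest element $n$, then
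$$b^Z=(y^Z\cap\Sigma^{<n})\cup(x^Z-\Sigma^{<n})$$
lies in $\mathcal B$. An accepting run uses the states $q$ down to level $n$, and the states $s$ from there on.

Fix a classifier that is correct on $\mathcal B$. Start with $Z=\{0\}$ and the empty sequence $\sigma$. Suppose that $n=\max Z$ and $\mathrm{content}(\sigma)=y^Z\cap\Sigma^{<n}$. Extend $\sigma$ within $b^Z$ until the classifier conjectures $\mathcal B$. Choose $n'>n$ exceeding the lengths of all words seen, append the rest of $y^Z\cap\Sigma^{<n'}$, and add $n'$ to $Z$. Since $b^Z\subseteq y^Z$, the invariant is restored. In the limit we obtain a text for a member of $\mathcal A$ on which $\mathcal B$ is conjectured infinitely often. So (a) fails.

*Suppose Spoiler has a finite-memory winning strategy.* A *checkpoint* consists of a memory state and a position $(p,q,q)$ that occur together, just after step 1, in some play following this strategy. There are finitely many checkpoints.

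For a checkpoint $\mu$, let $\mathcal E_\mu$ be the class of languages $y$ having runs from $p$ and $q$ with the following property. If play continues from $\mu$ and Builder follows $y$ and these runs, then Spoiler never restarts, however Builder legally chooses the bits $x$ and the transitions from $s$.

The class $\mathcal E_\mu$ is MSO-definable. It is also compact, since a violation by a language and two runs is witnessed by a finite play. No subset of a member of $\mathcal E_\mu$ lies in $\mathcal B_q$. Otherwise Builder could play that subset with an accepting run, and win.

Let $\mathcal D_q$ be the union of the classes ${\downarrow}\mathcal E_\mu$ over the checkpoints with second state $q$. Then $\mathcal D_q$ is regular, has finite character, and is disjoint from $\mathcal B_q$.

Let $L\in\mathcal A$, with accepting run $\rho$. Let $\kappa$ be any run on $L$ of the automaton for $\mathcal B$ from its initial state. We claim that $L_v\in\mathcal D_{\kappa(v)}$ for some $v$. If not, let Builder follow $L$, $\rho$ and $\kappa$. The first round gives a checkpoint, as does every restart. At a checkpoint $\mu$ reached at node $v$ we have $L_v\notin\mathcal E_\mu$, so Builder can bring about another restart. There are thus infinitely many restarts, and Builder wins because $\rho$ is accepting. This is a contradiction.

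By compactness of the set of runs, there is an $n$ such that $v$ can always be taken of length at most $n$. Consider the languages $L'$ that agree with $L$ on $\Sigma^{<n}$ and satisfy
$$L_v\in\mathcal D_q\ \Rightarrow\ L'_v\in\mathcal D_q\qquad\text{for all }q\text{ and all }|v|\le n.$$
They form a cell containing $L$. Any run $\kappa'$ on such an $L'$ from the initial state agrees, down to level $n$, with a run on $L$. Hence $L'_v\in\mathcal D_{\kappa'(v)}$ for some $v$, and $\kappa'$ is not accepting. So the cell misses $\mathcal B$.

Finite intersections of cells are cells. Therefore, if Spoiler wins all the games, (b) holds. ∎

**Lemma 13** From a regular problem one can compute another whose classification from informants is equivalent to classification of the first from texts, with the same bounds. The same holds with texts and informants exchanged.

PROOF. Add a letter $c$, and put
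$$\pi(L)=\{w\in\Sigma^*\mid wc^{m+1}\in L\text{ for some }m\ge0\}.$$
Replace each class $\mathcal L_i$ by $\pi^{-1}(\mathcal L_i)$. An informant for $L$ computably yields a text for $\pi(L)$. Conversely, a text $T$ computably yields an informant for
$$L^T=\{T(m)c^{m+1}\mid T(m)\ne\#\},$$
and $\pi(L^T)$ is the language listed by $T$. So classifiers and counters transfer in both directions.

For the second statement, replace each $L$ by $\{wc\mid w\in L\}\cup\{wcc\mid w\in\Sigma^*-L\}$. Texts for this language are informants for $L$, up to renaming. Both constructions are MSO-definable. ∎

**Corollary 14** For problems with regular classes:

(a) membership in $\mathbf{TxtCL}$ is decidable;

(b) membership in $\mathbf{TxtCL}_\alpha$ is decidable iff $\alpha<\omega$ or $\alpha\ge\omega^\omega$;

(c) membership in $\mathbf{TxtCL}_{<\omega}$ is undecidable.

The same statements hold for informants.

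PROOF. Part (a) is Theorem 12, and (c) is Theorem 5. Part (b) follows from Lemma 4(b) and Theorems 8 and 9, using the reduction to pairs of classes in Section 2. Lemma 13 transfers all three parts to informants. ∎

The first translation in Lemma 13 need not preserve determinism. For inputs as simple as those of Theorem 5, undecidability depends both on using texts and on the task being classification.

**Theorem 15**

(a) For two classes given by deterministic automata, membership in $\mathbf{InfCL}_{<\omega}$ is decidable. When it holds, $N$ mind changes suffice, with $N$ as in Theorem 9.

(b) For a regular class $\mathcal L$ of finite languages, it is decidable whether $\mathcal L\in\mathbf{TxtEx}_m$ for some finite $m$.

PROOF. (a) Define the sets $G_t$ as in Theorem 9, but with $\mathcal Y$ in place of ${\downarrow}\mathcal Y$. Suppose that $(p,q)\notin G_{t+1}$. Then $\mathcal Y_{G_t}(p,q)$ misses one class, and we conjecture the other. If the informant reveals a node $v$ at which the unique runs have a pair outside $G_t$, switch to the classifier for that pair, applied to $L_v$. By induction, at most $t$ mind changes occur.

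If the initial pair lies in $G_N$, the proof of Claim 11 applies with $x^v=y^v$. Negative data then remain correct, so it produces an informant with infinitely many mind changes.

(b) We have $\mathcal L\in\mathbf{TxtEx}_m$ iff $\mathcal L$ has no strict chain of $m+2$ members. A chain forces mind changes as in Claim 9 of Jain (2001). In the other direction, conjecture $\mathrm{content}(\sigma)$ whenever it belongs to $\mathcal L$.

Represent finite languages by finite bit-labelled binary trees, and take a deterministic bottom-up automaton for the trees representing members of $\mathcal L$. A *context* $C$ is a tree with one hole, and it acts on states. Contexts of the same shape are ordered bitwise. We claim that chains are unbounded iff there are states $p,q$ and contexts $C_1,C_2,C_3$ of the same shape such that:

- $C_1,C_2,C_3$ is increasing or decreasing, and $C_1\ne C_3$;
- $C_1(q)=q$, $C_2(p)=q$ and $C_3(p)=p$;
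- some tree $t$ evaluates to $p$, and some context $C$ takes $q$ to an accepting state.

This condition is decidable by emptiness tests for tree automata. If it holds, the trees $CC_1^iC_2C_3^{n-i}t$, for $0\le i\le n$, form a strict chain.

Conversely, represent a long chain on a common shape. For each step of the chain, mark one node added in that step. Walk down from the root, always entering a subtree with the most marks. A count of $h$ marks drops to at least $(h-1)/2$ in one move. So, if the chain is long enough, this path can be cut into as many consecutive contexts as we wish, each containing a mark.

Choose one mark in each. By the Erdős–Szekeres theorem, after merging contexts we may assume that the chosen steps occur in monotone order. Number the contexts from the bottom up, and let $R_i$ be the smaller language in the step chosen for context $i$. The $R_i$ form a monotone sequence, and $R_a,R_e$ differ on context $c$ whenever $a<c<e$.

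Let $s(i,j)$ be the state of $R_i$ at the hole of context $j$. By Ramsey's theorem there are indices $a<b<c<d<e$ and states $p,q$ such that $s(i,j)=q$ and $s(j,i)=p$ for all $i<j$ among these indices. The parts of $R_a$, $R_c$ and $R_e$ formed by contexts $b,\dots,d-1$ are the required $C_1,C_2,C_3$. ∎

Finally, we state two consequences that do not mention learning. A class $\mathcal U$ is *Wadge reducible* to $\mathcal W$ if $\mathcal U=f^{-1}(\mathcal W)$ for some continuous $f$.

**Corollary 16**

(a) It is undecidable whether two regular classes can be separated by a Boolean combination of open sets.

(b) There is a fixed regular class $\mathcal U$ such that it is undecidable whether $\mathcal U$ is Wadge reducible to a given regular class $\mathcal W$. This holds even if $\mathcal W$ is the union of an $F_\sigma$ set and a $G_\delta$ set.

PROOF. Put $\mathcal A=\pi^{-1}(\mathcal A^P)$ and $\mathcal B=\pi^{-1}(\mathcal B^P)$.

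(a) If $P$ halts, then $(\mathcal A,\mathcal B)$ has a classifier from informants with a finite bound. Feed it the membership bits in a fixed order. The condition that its $i$-th conjecture exists and has a given value is open. So the languages on which it ends with $\mathcal A$ form a Boolean combination of open sets, and this combination separates the two classes.

Conversely, a separator built from $m$ open sets gives a possibly noncomputable classifier with $m$ mind changes. It treats each open set as false until the data guarantee membership in it. If $P$ does not halt, this is impossible by Lemma 4(a), Theorem 5 and the proof of Lemma 13.

(b) Consider the classifier that reports whether $\mathrm{content}(\sigma)$ lies in $\mathcal A^P$, in $\mathcal B^P$, or in neither. By Theorem 5(a), it is correct in the limit on every text. Hence $\mathcal A$ and $\mathcal B$ are both $F_\sigma$ and $G_\delta$. Let $\mathrm{Fin}$ be the set of infinite bit sequences with finitely many ones, and put
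$$\mathcal W=(\mathcal A\times\mathrm{Fin})\cup(\mathcal B\times\overline{\mathrm{Fin}}).$$
The first part is $F_\sigma$ and the second is $G_\delta$.

For $L\subseteq\{0,1\}^*$, let $n(L)$ be the least $n$ with $0^n\in L$. Let $j(L)$ be the number of $i<n(L)$ such that $L$ meets $0^i10^*$. Let $\mathcal U$ consist of the pairs $(L,z)$ such that $n(L)$ exists and
$$j(L)\text{ is odd}\iff z\in\mathrm{Fin}.$$
Coding the two components in separate subtrees makes $\mathcal U$ and $\mathcal W$ regular classes.

Suppose that $P$ does not halt. For each $n$, fix an alternating chain $K^n_0\subset\dots\subset K^n_n$ of nonempty languages with $K^n_0\in\mathcal B^P$. While reading $L$, write a text $T$ that first lists $\varepsilon$. Once $n=n(L)$ is known and $j$ of the sets $0^i10^*$ with $i<n$ have been seen to meet $L$, it lists $K^n_j$. If $n(L)$ does not exist, then $T$ lists $\{\varepsilon\}$, which lies in neither class. Thus $(L,z)\mapsto(L^T,z)$ reduces $\mathcal U$ to $\mathcal W$.

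Suppose that $P$ halts and that $f$ is a reduction. Compose the first component of $f$ with a classifier for $(\mathcal A,\mathcal B)$ that never outputs $?$ and has a finite bound $m$. We get a procedure that reads the bits of $(L,z)$ and makes at most $m$ mind changes. Where it ends with $\mathcal A$, the class $\mathcal U$ agrees with an $F_\sigma$ set. Where it ends with $\mathcal B$, the class $\mathcal U$ agrees with a $G_\delta$ set.

Fix initial bits that force $n(L)=m+1$ and are consistent with $j(L)=0$. For $j=0,\dots,m+1$, proceed as follows. Fix further bits, consistent with $j(L)=j$, so that the current conjecture is final on all extensions with $j(L)=j$. This is possible because mind changes are bounded.

Hold one such $L$ fixed, and let $z$ vary over the remaining cylinder. By Baire's theorem, $\mathrm{Fin}$ is not $G_\delta$ on any cylinder. The conjecture must therefore be $\mathcal A$ if $j$ is odd, and $\mathcal B$ if $j$ is even. If $j\le m$, fix further bits so that $L$ meets exactly one more of the sets $0^i10^*$ with $i\le m$, and continue.

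This forces $m+1$ mind changes, a contradiction. Hence $\mathcal U$ reduces to $\mathcal W$ iff $P$ does not halt. ∎
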